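# HOW MUCH CAN MOMENTUM CARRY ACROSS EPOCHS? THE OPTIMAL CASCADE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD with Cascade Momentum (SGD-CM) clears an inner buffer every $K$ steps and writes to an outer buffer once per epoch. We ask how much any once-per-epoch update can achieve. For epochs of gradient descent on smooth convex or strongly convex functions, we find the **exact minimax error over all deterministic outer rules**, for every epoch length and horizon. With step size $1/L$, the optimal contraction per epoch is $1-\sqrt{1-(1-\mu/L)^K}$. It is attained by a cascade whose inner buffer is a non-uniform sum of the epoch's gradients. We then show that SGD-CM itself reaches the optimal order for every $K\ge2$, with a near-optimal noise term, and that no tuning of its inner momentum improves this order.

## 1 INTRODUCTION

Many optimizers run on two time scales. A simple inner loop takes $K$ steps, and then an outer rule intervenes. Lookahead, SlowMo and DiLoCo give the outer rule the displacement of the epoch. *Rethink Mini-Batch Gradient: Cascade Momentum* (Anonymous; "the CM paper") gives it the final state of an inner momentum buffer, which favors late gradients, and then clears that buffer.

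The CM paper argues that this hand-over speeds up training. Its non-convex bound, however, has the same exponent as its bound for ordinary momentum. This leaves a **basic question**: what should cross the epoch boundary, and how much speed can it buy?

We show that an epoch of gradient descent is worth exactly one long gradient step. Its length is the distance the epoch travels on the flattest admissible function. Our contributions are as follows:

- We give **Optimal Cascade Momentum (OCM)** and a lower bound equal to its guarantee, constant included. The lower bound allows nonlinear outer rules with unlimited memory (Theorem 1).
- We prove that unmodified SGD-CM needs $O(\sqrt{KQ})$ steps per unit of log-accuracy, where $Q$ is the condition number and $2\le K\le Q$. The analysis covers mini-batch noise (Theorem 2).
- We prove that no tuning of SGD-CM improves this order. In particular, restarting heavy ball at a fixed period never accelerates it (Theorem 3).

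## 2 RELATED WORK

Exact minimax rates are known for $K=1$ (Kim & Fessler, 2016; Drori, 2017; Drori & Taylor, 2022; Taylor & Drori, 2023). For $K>1$, Khaled et al. (2025) prove an accelerated upper bound for outer Nesterov momentum, and Luner & Grimmer (2024) improve a single run of gradient descent by extrapolation. We know of no earlier matching lower bound over all outer rules. Appendix A gives further discussion and credits the techniques we borrow.

## 3 METHOD

### 3.1 PROBLEM STATEMENT AND MOTIVATION

We minimize an $L$-smooth, $\mu$-strongly convex function $f$ from a starting point $\theta_0$. The method of the CM paper is the following.

---
**Algorithm 1:** SGD-CM, with $\eta>0$ and $\lambda,\kappa\in[0,1)$

1. Set $v_0=0$. **For** $t=0,\dots,T-1$, do steps 2–4.
2. Set $x_1=\theta_t$ and $m_0=0$.
3. **For** $k=1,\dots,K$, draw a gradient estimate $\tilde g_k$ at $x_k$ and set
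$$m_k=\lambda m_{k-1}+(1-\lambda)\tilde g_k,\qquad x_{k+1}=x_k-\eta[(1-\kappa)m_k+\kappa v_t].$$
4. Set $\theta_{t+1}=x_{K+1}$ and $v_{t+1}=\kappa v_t+(1-\kappa)m_K$.

---

To measure what an outer buffer can do, we keep the inner loop and free everything else. A **two-level method** fixes $\alpha>0$ and $\lambda\in[0,1)$. Before each epoch, its outer rule chooses three vectors $x_0,x_1,u$. The epoch then runs

$$x_{k+1}=x_k+\lambda(x_k-x_{k-1})-\alpha\nabla f(x_k)+u,\qquad k=1,\dots,K.\tag{1}$$

These choices, and the output after $T$ epochs, may be any deterministic functions of $\theta_0$ and of the values and gradients at the points $x_1,\dots,x_K$ of all completed epochs.

Noiseless SGD-CM is the case
$$\alpha=\eta(1-\kappa)(1-\lambda),\qquad x_1-x_0=-\eta\kappa v_t,\qquad u=(1-\lambda)(x_1-x_0).$$
The class also contains restarted extrapolation schemes. It contains single-worker Lookahead, SlowMo and DiLoCo when their inner optimizer is gradient descent or heavy ball.

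### 3.2 PROPOSED ALGORITHM

Let $\lambda=0$ and $0<\alpha\le1/L$. Put $q=\mu/L$, $r=1-\alpha\mu$, $\rho_k=(1-q)r^{k-1}$ and $\rho=\rho_K$. The **reach** of an epoch is

$$\tau=\frac1L+(1-q)\alpha\sum_{j=0}^{K-2}r^j,\qquad\text{so that}\quad \mu\tau=1-\rho.\tag{2}$$

**Inner weights.** Let $\bar\ell_k=1/(L\rho_k)$. Let $\ell_k=\alpha r^{-k}$ for $k<K$, and $\ell_K=\bar\ell_K$. Starting from $s_0=N_0=0$, define

$$s_k=s_{k-1}+\ell_k,\qquad \bar s_k=s_{k-1}+\bar\ell_k,\qquad N_k=\frac{s_k}{2s_K-\bar s_k},\qquad n_k=N_k-N_{k-1}.$$

Note that $\rho s_K=\tau$ and $N_K=1$.

**Outer coefficients.** Start from $A_0=0$ and $R_0=1$. Define $a_{t+1}>0$, $A_{t+1}$ and $R_{t+1}$ by

$$(1-\mu\tau)a_{t+1}^2=2\tau(A_t+a_{t+1}R_t),\qquad A_{t+1}=\frac{a_{t+1}^2}{2\tau},\qquad R_{t+1}=R_t+\mu a_{t+1}.\tag{3}$$

When $\mu=0$, also define $a_*>0$ and $A_*$ by $A_*=La_*^2=A_T+a_*$.

---
**Algorithm 2:** Optimal Cascade Momentum (OCM)

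1. Set $z_0=\theta_0$. **For** $t=0,\dots,T-1$, do steps 2–4.
2. Set $m=0$ and $x_1=\theta_t+\dfrac{a_{t+1}R_t}{A_t+a_{t+1}R_t}(z_t-\theta_t)$.
3. **For** $k=1,\dots,K$, compute $g_k=\nabla f(x_k)$ and set
$$m\leftarrow m+[n_k+\alpha\mu(1-N_k)]g_k,\qquad x_{k+1}=x_k-\alpha g_k.$$
4. Set $\theta_{t+1}=x_K-g_K/L$ and $z_{t+1}=[R_tz_t+a_{t+1}(\mu x_1-m)]/R_{t+1}$.
5. **Return** $\hat\theta=z_T$ if $\mu>0$, and $\hat\theta=(A_T\theta_T+a_*z_T)/A_*$ if $\mu=0$.

---

As in SGD-CM, the inner buffer $m$ is cleared every epoch, and its final state feeds an outer momentum, here $z_t-\theta_t$. For $\mu=0$ and $\alpha=1/L$, the weights are
$$n_k=\frac{2K}{(2K-k)(2K-k+1)}.$$
In a long epoch, the last gradient therefore counts about four times as much as the first.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS AND NOTATIONS

**Assumption 1.** *$f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$, and has a minimizer $\theta^*$.*

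**Assumption 2.** *Given the past, $\tilde g_k$ has mean $\nabla f(x_k)$ and variance at most $\sigma^2/b$, where $b$ is the batch size.*

Assumption 2 is the CM paper's independent sampling model with bounded variance. Only Theorem 2 and Corollary 2 use it; elsewhere gradients are exact. We write $f^*=f(\theta^*)$, $D=\|\theta_0-\theta^*\|$ and $Q=L/\mu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 4.2 EXACT MINIMAX RATE OF TWO-LEVEL METHODS

The results of this subsection are proved in Appendix C.

**Theorem 1.** *Suppose Assumption 1 holds, $\lambda=0$ and $0<\alpha\le1/L$. For all $K,T\ge1$, OCM satisfies*

$$\|\hat\theta-\theta^*\|\le\frac{D}{R_T}\quad(\mu>0),\qquad\qquad f(\hat\theta)-f^*\le\frac{D^2}{2A_*}\quad(\mu=0).\tag{4}$$

*Conversely, let $d\ge4T+2$. Every two-level method with these inner parameters has an instance with $D>0$ on which its error is at least the corresponding bound in (4).*

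For $\mu>0$, the bound depends on $K$, $\alpha$ and $L$ only through $\tau$, and $\tau=1/L$ when $K=1$. An epoch thus has exactly the value of one gradient query on a problem with smoothness $1/\tau$.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) For $\mu>0$, we have $(1-\sqrt{\mu\tau})^T\le1/R_T\le2(1-\sqrt{\mu\tau})^T$.*

*(b) For $\mu=0$, the minimax error is at most $D^2/(\tau(T+1)^2)$, and is asymptotic to this as $T\to\infty$.*

*(c) For $\mu=0$, the best point computable from $K$ steps of gradient descent with step size $1/L$ has worst-case error exactly*
$$\frac{LD^2}{4K+1+\sqrt{8K+1}}.$$

Without noise, Khaled et al. (2025, Theorem 3) obtain $4LD^2/(KT^2)$ at their largest step size, $1/(2L)$. Part (b) halves this at the same step size, divides it by four at step size $1/L$, and rules out further improvement.

The last iterate of gradient descent has worst-case error $LD^2/(4K+2)$ (Drori & Teboulle, 2014). The extrapolation of Luner & Grimmer (2024) gains the equivalent of order $\sqrt{K/\log K}$ steps. By part (c), the optimal gain is exactly $(\sqrt{8K+1}-1)/4$ steps.

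### 4.3 CONVERGENCE ANALYSIS OF SGD-CM WITH MINI-BATCHES

SGD-CM has constant coefficients and uses both buffers inside the epoch, so it needs a separate argument. It is given in Appendix D.

**Theorem 2.** *There are absolute constants $c_0,C,K_0$ with the following property. Suppose Assumptions 1 and 2 hold, $\mu>0$ and $K\ge2$. Take $\lambda=0$ if $K<K_0$, and $\lambda=1-1/(8K)$ otherwise. If*
$$\eta\le c_0\min\{(K\mu L)^{-1/2},(K\mu)^{-1}\},\qquad 1-\kappa=c_0\eta\mu K,$$
*then SGD-CM satisfies*

$$\mathbb E f(\theta_T)-f^*\le Ce^{-\eta\mu KT/C}\,(f(\theta_0)-f^*)+\frac{C\eta\sigma^2}{b}.\tag{5}$$

The optimization term and the noise term have the same form as for SGD. The gain is the admissible learning rate, which exceeds order $1/L$ by a factor $\sqrt{Q/K}$ when $K\le Q$. The condition $K\ge2$ matters: for $K=1$, SGD-CM is heavy ball, which does not accelerate on this class (Goujaud et al., 2025).

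Taking the largest admissible $\eta\le b\epsilon/(2C\sigma^2)$ gives the following.

**Corollary 2.** *For $0<\epsilon\le(f(\theta_0)-f^*)/2$, SGD-CM reaches expected error $\epsilon$ in*
$$O\!\left(\Big(1+\sqrt{\frac QK}+\frac{\sigma^2}{\mu Kb\epsilon}\Big)\log\frac{f(\theta_0)-f^*}{\epsilon}\right)\ \text{epochs}.$$

Up to the logarithm, the noise costs $\sigma^2/(\mu\epsilon)$ samples, the classical optimal order (Nemirovski & Yudin, 1983).

### 4.4 LIMITS OF INNER MOMENTUM

Inner momentum lengthens the reach. On quadratics, heavy ball is a two-level method for every $K$ and needs only order $\sqrt Q$ steps. One might therefore hope to remove the factor $\sqrt K$. Appendix E shows why this fails for SGD-CM.

**Theorem 3.** *There are absolute constants $C_0,C$ such that the following holds for $\mu>0$, $Q\ge CK$, $0<\alpha\le4/L$ and $\lambda\in[0,1)$.*

*(a) If $\alpha L\min\{K,(1-\lambda)^{-1}\}\le C_0$, then every two-level method has, in dimension $4T+2$, an instance with $\|\hat\theta-\theta^*\|\ge e^{-CT\sqrt{K/Q}}D>0$.*

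*(b) Otherwise there are a $C^\infty$ function satisfying Assumption 1 and a point $\theta_0\ne\theta^*$ such that (1), started with $x_0=x_1=\theta_0$ and $u=0$, ends with $x_K=x_{K+1}=\theta_0$.*

In case (b), the displacement and the final momentum both vanish. An outer optimizer driven by these two signals never moves.

**Corollary 3.** *If $Q\ge CK$, every tuning of SGD-CM has worst-case ratio $\|\theta_T-\theta^*\|/D\ge e^{-CT\sqrt{K/Q}}$. Hence for $2\le K\le Q/C$, its best worst-case contraction per epoch is $\exp(-\Theta(\sqrt{K/Q}))$. If $\kappa=0$, which is heavy ball restarted every $K$ steps, the ratio is at least $e^{-CTK/Q}$.*

## 5 NUMERICAL ILLUSTRATION

We ran no training experiments. The table evaluates Corollary 1(a) for $Q=10^4$ and $\alpha=1/L$. For comparison, gradient descent needs about $10^4$ steps per factor $e$.

| $K$ | Optimal factor per epoch | Steps per factor $e$ |
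|---|---|---|
| $1$ | $0.990$ | $99.5$ |
| $100$ | $0.900$ | $952$ |
| $10^4$ | $0.205$ | $6309$ |

## 6 CONCLUSION

For noiseless gradient descent epochs with $\alpha\le1/L$, a cascade is exactly optimal among deterministic outer rules. SGD-CM attains the same order and cannot exceed it. The constants in Theorems 2 and 3 are not optimized. We leave open random reshuffling, and whether an outer rule that inspects the interior of an epoch can exploit the regime of Theorem 3(b).

## A RELATED WORK

Two-level optimizers include those of Zhang et al. (2019), Wang et al. (2020) and Douillard et al. (2023). Agarwala (2026) and Topollai et al. (2026) study their linear dynamics. Accelerated proximal methods (Güler, 1992; Lin et al., 2015) also wrap an inner solver, but give it a regularized objective. *Terminal and Periodic Extrapolation in Gradient Descent* (arXiv:2612.21818) finds optimal gradient-norm gains for extrapolation along the displacement. We use none of the CM paper's theorems.

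For $K=1$, OCM reduces to the methods of Kim & Fessler (2016) and Taylor & Drori (2023), and our outer potential comes from the latter. The hard instance adapts Drori (2017) and Drori & Taylor (2022). The weights $N_k$ extend the multipliers of Drori & Teboulle (2014). The new point is that a whole epoch can replace one step in both the potential and the hard instance, with the same $\tau$.

Goujaud et al. (2025) rule out heavy-ball acceleration by means of cycles. Hernanz (2026) gives a five-cycle through a rest state for Polyak's tuning. Pasechnyuk-Vilensky & Takáč (2026) use a band of frequencies to keep an orbit from returning near itself, a device we also use. Theorem 3(b) needs a rest state and a prescribed period throughout its parameter range. The energy with a cross term in Appendix D is a standard tool for damped systems.

## B PROOF OF PRELIMINARY LEMMAS

Symbols introduced in Appendices C–E are local to each appendix. We use the following inequality for an $L'$-smooth convex function $\phi$ (Nesterov, 2018, Theorem 2.1.5):

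$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac{\|\nabla\phi(x')-\nabla\phi(x)\|^2}{2L'}.\tag{6}$$

OCM commutes with translations, so in this appendix we take $\theta^*=0$ and $f^*=0$. Define
$$G(x)=\nabla f(x)-\mu x,\qquad p(x)=x-\frac{\nabla f(x)}L,$$
$$\psi(x)=(1-q)\Big[f(x)-\frac\mu2\|x\|^2-\frac{\|G(x)\|^2}{2(L-\mu)}\Big].$$
All three vanish at $0$.

**Lemma B.1.** *For all $x,x'$, we have $\psi(x')\ge\psi(x)+\langle G(x),p(x')-p(x)\rangle$. In particular $\psi\ge0$.*

*Proof.* Apply (6) to $f-\frac\mu2\|\cdot\|^2$ with $L'=L-\mu$. Expand the square and use $p(x)=(1-q)(x-G(x)/L')$. Taking $x=0$ gives the last claim. $\square$

**Lemma B.2.** *The weights $n_k$ are positive. For any vectors $G_1,\dots,G_K$, put $U_0=0$, $U_k=\sum_{j<k}\ell_jG_j+\bar\ell_kG_k$ and $\bar G=\sum_kn_kG_k$. Then*
$$\sum_{k=1}^K\langle G_k,N_kU_k-N_{k-1}U_{k-1}\rangle\ge s_K\|\bar G\|^2.$$

*Proof.* Put $\bar s_0=0$. Both $s_k$ and $\bar s_k$ increase to $s_K$, so $n_k>0$. Also, $\alpha L\le1$ gives $\ell_k\le\bar\ell_k$. Differencing the identity $2s_KN_k=s_k+N_k\bar s_k$ yields

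$$2s_Kn_k=\ell_k+(N_k\bar s_k-N_{k-1}\bar s_{k-1})\ge\ell_k.\tag{7}$$

Let $H_{kj}$ be the coefficient of $G_j$ in $N_kU_k-N_{k-1}U_{k-1}$. The difference between the two sides of the claim is $\sum_{j,k}M_{kj}\langle G_k,G_j\rangle$, where $2M=H+H^\top-2s_Knn^\top$.

Row $k$ of $H$ sums to $N_k\bar s_k-N_{k-1}\bar s_{k-1}$, and column $k$ telescopes to $\ell_k$. By (7), the rows of $M$ sum to zero. For $j<k$, we have $H_{jk}=0$ and $H_{kj}\le n_k\ell_j\le2s_Kn_kn_j$, so $M_{kj}\le0$. The difference therefore equals $-\sum_{j<k}M_{kj}\|G_k-G_j\|^2\ge0$. $\square$

**Lemma B.3.** *Consider an epoch of gradient descent, with $G_k=G(x_k)$. For any point $x'$ and any $0\le A\le\rho A'$,*
$$A\psi(x')\ge A'\psi(x_K)+\langle\bar G,Ap(x')-\rho A'x_1\rangle+\tau A'\|\bar G\|^2.$$

*Proof.* Write $p_k=p(x_k)$ and $\psi_k=\psi(x_k)$. Unrolling $x_{k+1}=rx_k-\alpha G_k$ gives $p_k=\rho_k(x_1-U_k)$.

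Let $\Omega_0=0$ and $\Omega_k=\rho A'N_k/\rho_k$. Then $\Omega_K=A'$ and $\Omega_k-\Omega_{k-1}\ge An_k$. Apply Lemma B.1 at $x=x_k$ against the three points $x_{k-1}$, $x'$ and $0$. Use the respective weights $\Omega_{k-1}$, $An_k$ and $\Omega_k-\Omega_{k-1}-An_k$. This gives
$$\Omega_{k-1}\psi_{k-1}+An_k\psi(x')\ge\Omega_k\psi_k+\langle G_k,\Omega_{k-1}p_{k-1}-\Omega_kp_k+An_kp(x')\rangle.$$
Substitute $\Omega_kp_k=\rho A'N_k(x_1-U_k)$, sum over $k$, and apply Lemma B.2 with $\rho s_K=\tau$. $\square$

**Lemma B.4.** *For any $\tau>0$ with $\mu\tau<1$, the sequences (3) satisfy*
$$(1-\mu\tau)A_{t+1}=A_t+a_{t+1}R_t,\qquad 2A_{t+1}=2A_t+a_{t+1}(R_t+R_{t+1}),\qquad R_t^2=1+2\mu A_t.$$

*Proof.* The first identity restates (3). Adding $\mu\tau A_{t+1}=\mu a_{t+1}^2/2$ gives the second. Multiplying the second by $\mu$ and telescoping gives the third. $\square$

## C PROOFS FOR THE EXACT MINIMAX RATE

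*Proof of the upper bounds in Theorem 1.* Normalize as in Appendix B. Let $\Psi_t$ be the value of $\psi$ at the last query of the $t$-th epoch. The image of that query under $p$ is $\theta_t$. The value $\Psi_0$ is irrelevant because $A_0=0$.

In Algorithm 2 we have $m-\mu x_1=\bar G$. Therefore
$$\rho A_{t+1}x_1=A_t\theta_t+a_{t+1}R_tz_t,\qquad R_{t+1}z_{t+1}=R_tz_t-a_{t+1}\bar G.$$
Apply Lemma B.3 with $(A,A')=(A_t,A_{t+1})$. Since $\tau A_{t+1}=a_{t+1}^2/2$, completing the square gives
$$A_{t+1}\Psi_{t+1}+\tfrac12\|R_{t+1}z_{t+1}\|^2\le A_t\Psi_t+\tfrac12\|R_tz_t\|^2\le\dots\le\tfrac12D^2.$$
As $\Psi_T\ge0$, this proves the case $\mu>0$.

For $\mu=0$, let $g=\nabla f(\hat\theta)$. Apply Lemma B.3 to a one-step epoch at $\hat\theta$, with $(A,A')=(A_T,A_*)$. Using $A_*/L=a_*^2$, we obtain
$$\tfrac12D^2\ge A_T\Psi_T+\tfrac12\|z_T\|^2\ge A_*f(\hat\theta)+\tfrac12\|z_T-a_*g\|^2.\qquad\square$$

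For the lower bounds we allow any $\lambda$. Say that the inner loop has *reach at most* $\tau$ if, for all $\beta_k\in[0,1]$, the solution of

$$\zeta_0=\zeta_1=0,\qquad \zeta_{k+1}=\zeta_k+\lambda(\zeta_k-\zeta_{k-1})+\alpha(\beta_k-\mu\zeta_k)\tag{8}$$

satisfies $(1-q)\zeta_k+\beta_k/L\le\tau$ for $1\le k\le K$. For $\lambda=0$ and $\alpha\le1/L$, we have $\zeta_k\le\alpha\sum_{j=0}^{k-2}r^j$, so (2) is such a bound. The next lemma therefore completes Theorem 1.

**Lemma C.1.** *Suppose the reach is at most $\tau$, with $\mu\tau<1$, and $d\ge4T+2$. Then no outer rule improves on (4), with the coefficients (3) computed from this $\tau$.*

*Proof.* **Scalars.** Put $\vartheta_t=a_t/R_t$ for $1\le t\le T$. Put $\vartheta_{T+1}=1/\mu$ if $\mu>0$, and $\vartheta_{T+1}=a_*$ if $\mu=0$. Define
$$P_1=1,\qquad P_{t+1}=P_t(1-\mu\vartheta_t)(1-\tau/\vartheta_t)\quad(t\le T).$$
By (3) and Lemma B.4,
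$$1-\mu\vartheta_t=R_{t-1}/R_t,\qquad 2A_t(1-\tau/\vartheta_t)=2A_{t-1}+a_tR_{t-1}.$$
Both quantities are positive, and their product is $2A_{t-1}+\vartheta_t$. For $t\le T+1$, set $\xi_t=\sqrt{P_t\vartheta_t}$ and $\gamma_t=\sqrt{P_t/\vartheta_t}$. Then $2A_tP_{t+1}=2A_{t-1}P_t+\xi_t^2$ for $t\le T$, so

$$\sum_{t=1}^{T+1}\xi_t^2=(2A_T+\vartheta_{T+1})P_{T+1}.\tag{9}$$

**The instance.** Take $\theta_0=0$ and orthonormal vectors $e_1,\dots,e_{T+1}$, to be chosen below. Put
$$\theta^*=\sum_{t=1}^{T+1}\xi_te_t,\qquad c_t=\mu\sum_{i<t}\xi_ie_i+\gamma_te_t\quad(t\le T+1),\qquad c_{T+2}=\mu\theta^*.$$
For $1\le t\le T+2$, define
$$f_t(x)=\frac\mu2\|x\|^2+\max_{w\in\operatorname{conv}\{c_1,\dots,c_t\}}\Big\{\Big\langle w,\frac{\theta^*}{1-q}-x\Big\rangle-\frac{\|w\|^2}{2(L-\mu)}\Big\},$$
and let $f=f_{T+2}$. For $t\le T$, the function $f_t$ involves only $e_1,\dots,e_t$.

The maximizer $w$ is the projection of $(L-\mu)(\theta^*/(1-q)-x)$ onto the convex hull. The maximum is thus convex and $(L-\mu)$-smooth in $x$, and $\nabla f_t(x)=\mu x-w$. A point $w$ of the hull is the maximizer exactly when

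$$\langle w-c_j,\theta^*-p\rangle\ge0\quad\text{for all }j\le t,\qquad\text{where }p=(1-q)x+w/L.\tag{10}$$

At $x=\theta^*$, the choice $w=c_{T+2}$ gives $p=\theta^*$. Hence $\theta^*$ minimizes $f$.

**Each epoch reveals one direction.** Once the outer rule has chosen its three vectors for epoch $t\in\{1,\dots,T\}$, choose $e_t$ orthogonal to all its choices so far and to $e_1,\dots,e_{t-1}$. Answer the queries of that epoch with $f_t$. Finally, choose $e_{T+1}$ orthogonal to all these vectors and to the output. Dimension $4T+2$ suffices.

We check that these answers agree with $f$. During epoch $t$, the numbers $\langle x_k,e_t\rangle/\gamma_t$ satisfy (8), with $\beta_k=\langle w,e_t\rangle/\gamma_t\in[0,1]$. At each query, the point $p$ of (10) therefore has $\langle p,e_t\rangle\le\tau\gamma_t$. It is also orthogonal to every $e_j$ with $j>t$.

For $t\le j\le T$, the identity $\gamma_{j+1}\xi_{j+1}=(\gamma_j-\mu\xi_j)(\xi_j-\tau\gamma_j)$ gives
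$$\langle c_j-c_{j+1},\theta^*-p\rangle=(\gamma_j-\mu\xi_j)(\tau\gamma_j-\langle p,e_j\rangle)\ge0.$$
For $j=T+1$, the left side is $(\gamma_j-\mu\xi_j)\xi_j\ge0$. So (10) extends to all $j\le T+2$, and $f$ and $f_t$ have the same value and gradient at the query.

**The error.** If $\mu>0$, then (9) and Lemma B.4 give $D=R_T\xi_{T+1}$. Since $\hat\theta\perp e_{T+1}$, we get $\|\hat\theta-\theta^*\|\ge\xi_{T+1}=D/R_T$.

If $\mu=0$, then $f^*=0$. Choosing $w=c_{T+1}$ in the maximum and using (9) gives
$$f(\hat\theta)\ge P_{T+1}\Big(1-\frac1{2La_*}\Big)=\frac{P_{T+1}(2A_*-a_*)}{2A_*}=\frac{D^2}{2A_*}.\qquad\square$$

*Proof of Corollary 1.* For (a), let $\varepsilon=\mu\tau$. By (3) and Lemma B.4,
$$R_t=R_{t+1}-\sqrt{\varepsilon(R_{t+1}^2-1)}\ge(1-\sqrt\varepsilon)R_{t+1},$$
which gives the lower estimate. Now write $R_t=\cosh\varphi_t$ with $\varphi_t\ge0$, and $e^{-l}=1-\sqrt\varepsilon$. Since $e^l\ge1+\sqrt\varepsilon$, the same identity gives $\cosh\varphi_t\le\cosh(\varphi_{t+1}-l)$. Moreover $\varphi_{t+1}\ge\varphi_1=\log\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\ge l$. Hence $\varphi_T\ge Tl$, which gives the upper estimate.

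For $\mu=0$, we have $a_1=2\tau$ and $a_{t+1}=\tau+\sqrt{\tau^2+a_t^2}$. Thus $a_T\ge\tau(T+1)$ and $a_T\sim\tau T$. Also $A_*\ge A_T$ and $A_*\sim A_T$, which proves (b). Part (c) is the case $T=1$, where $A_1=2K/L$. $\square$

## D PROOFS FOR THE CONVERGENCE OF SGD-CM

Put $\gamma=1-\lambda$, $\delta=1-\kappa$, $h=\eta\delta$, $\varsigma^2=\sigma^2/b$ and $H=hK/(1-\lambda^K)$. For both choices of $\lambda$, the quantities $H$, $hK$ and $h/\gamma$ agree up to absolute factors. The hypotheses give

$$\delta\le c_0^2,\qquad hL\le c_0^3,\qquad \delta^2\le c_0\mu H.\tag{11}$$

We choose $c_0$ last, and no other constant depends on it until the final step.

Fix an epoch and condition on its start. Let $d=v_t/\delta$, $w=\kappa d$ and $y=\theta_t+hd$. A superscript $+$ denotes the next epoch. Then
$$x_{k+1}=x_k-h(w+m_k),\qquad d^+=w+m_K,\qquad y^+=x_K.$$
Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\xi_k=\tilde g_k-g_k$. Define the energy $\mathcal E=f(y)-f^*+\frac H2\|d\|^2$, and
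$$M=\sum_{k=1}^K\mathbb E\|m_k\|^2,\quad P=\frac1K\sum_{k=1}^K\mathbb E\|g_k\|^2,\quad J=\sum_{k=2}^K\mathbb E\|g_k-g_{k-1}\|^2,\quad Z=h(M+P).$$
Since $m_k-m_{k-1}=\gamma(\tilde g_k-m_{k-1})$,

$$\sum_k\mathbb E\|m_k-m_{k-1}\|^2\le2\gamma^2(KP+K\varsigma^2+M).\tag{12}$$

**Lemma D.1.** *For a suitable $K_0$ and sufficiently small $hL$, there is $Y\ge0$ such that*
$$\mathbb E\mathcal E^+\le\mathcal E-\tfrac14\delta H\|d\|^2+\delta Z-Y+Ch\varsigma^2,\qquad Z\le C(Y+hL\,\mathbb E\mathcal E^++h\varsigma^2).$$

*Proof.* Let
$$\beta_k=\frac1\gamma\int_\lambda^1s^{K-k}\,ds,\qquad \Delta_k=\beta_{k+1}-\beta_k\ge0\quad(k<K),\qquad X_k=\sum_{j=k}^{K-1}m_j.$$
Then $\beta_K=1$ and $H=h/(\gamma\beta_1)$. Convexity and (6) give
$$\begin{aligned}
f(y)-f_1&\ge h\langle g_1,w+\delta d\rangle,\\
f_{k-1}-f_k&\ge h\langle g_k,w+m_{k-1}\rangle+\|g_k-g_{k-1}\|^2/(2L)&&(2\le k\le K),\\
f_K-f_k&\ge-h\langle g_k,(K-k)w+X_k\rangle&&(1\le k<K).
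\end{aligned}$$
Add these with weights $\beta_1$, $\beta_k$ and $\Delta_k$. The left sides sum to $\beta_1(f(y)-f_K)$. The coefficient of $h\langle g_k,w\rangle$ is $\beta_k-(K-k)\Delta_k=\lambda^{K-k}$ for $k<K$, and $1$ for $k=K$. Up to the factor $\gamma$, these are the weights in $m_K$. Hence
$$f(y)-\mathbb Ef_K\ge H\,\mathbb E[\langle m_K,w\rangle+\mathcal Q+\mathcal N]+h\delta\langle g_1,d\rangle+\frac J{2L},$$
where
$$\mathcal Q=\gamma\sum_k\beta_k\langle\tilde g_k,m_{k-1}\rangle-\gamma\sum_{k<K}\Delta_k\langle\tilde g_k,X_k\rangle,\qquad\mathcal N=\gamma\sum_{k<K}\Delta_k\langle\xi_k,X_k\rangle.$$

We have $2\langle m_K,w\rangle=\|d^+\|^2-\kappa^2\|d\|^2-\|m_K\|^2$ and $1-\kappa^2\ge\delta$. Young's inequality gives $h|\langle g_1,d\rangle|\le\frac H4\|d\|^2+Z$. For the first claim it therefore suffices to show

$$\Lambda:=H\,\mathbb E\big[\mathcal Q-\tfrac12\|m_K\|^2+\mathcal N\big]+\frac J{2L}\ge Y-Ch\varsigma^2.\tag{13}$$

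For $K\ge3$ we prove (13) with $Y=cZ$, which makes the second claim immediate.

**Case $K\ge K_0$.** Here $\gamma=1/(8K)$, and the constants do not depend on $K_0$. Substituting $\gamma\tilde g_k=m_k-\lambda m_{k-1}$ and summing by parts gives
$$\begin{aligned}
\mathcal Q-\tfrac12\|m_K\|^2={}&\sum_{k<K}\big(\gamma\beta_{k+1}-\tfrac32\Delta_k\big)\|m_k\|^2-\sum_{k\le K-2}(\Delta_k-\lambda\Delta_{k+1})\langle m_k,X_{k+1}\rangle\\
&-\tfrac12\sum_k\beta_k\|m_k-m_{k-1}\|^2.
\end{aligned}$$
The integral formula gives
$$\tfrac78\le\beta_k\le1,\qquad \Delta_k\le\gamma/2,\qquad 0\le\Delta_k-\lambda\Delta_{k+1}\le\gamma^2/6.$$
So the first two sums together contribute at least $(\frac18-\frac1{96})\gamma\sum_{k<K}\|m_k\|^2$. Using $\|m_K\|^2\le2\|m_{K-1}\|^2+2\|m_K-m_{K-1}\|^2$, we obtain
$$\mathcal Q-\tfrac12\|m_K\|^2\ge\frac\gamma{27}\sum_k\|m_k\|^2-\sum_k\|m_k-m_{k-1}\|^2.$$

Next, $\mathcal N=\sum_{j<K}\langle\gamma\sum_{k\le j}\Delta_k\xi_k,\,m_j\rangle$. Each first factor is a martingale sum with second moment at most $\gamma^4K\varsigma^2$. By Young's inequality, $\mathbb E\mathcal N\ge-\gamma M/100-\gamma\varsigma^2$. Together with (12), for $K\ge25$ this gives

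$$\Lambda\ge chM-ChP+\frac J{2L}-Ch\varsigma^2.\tag{14}$$

It remains to control $P$. Fix an integer $1\le l\le K/2$. For each $k$, take a window $I=\{i+1,\dots,i+l\}$ that starts at $k$ if $k\le K/2$, and ends at $k$ otherwise. Then
$$g_k=\frac1l\sum_{j\in I}(g_k-g_j-\xi_j+m_{j-1})+\frac{m_{i+l}-m_i}{\gamma l}.$$
Each window is used at most twice, and each index lies in at most $2l$ of the windows. Squaring and summing over $k$ gives
$$P\le C\big(l^2J/K+KM/l^2+\varsigma^2\big).$$
With $l=\lceil N\sqrt K\rceil$, this reads $P\le C(N^2J+M/N^2+\varsigma^2)$. Choose the absolute constant $N$ large, then $K_0\ge25$ so that $l\le K/2$ for all $K\ge K_0$, and then $hL$ small. Now (14) gives (13) with $Y=cZ$.

**Case $3\le K<K_0$.** Here $m_k=\tilde g_k$, and $\mathcal Q-\frac12\|m_K\|^2$ is a quadratic form with bounded coefficients. If all $\tilde g_k$ equal $g_1$, its value is $(\frac12-\frac1K)\|g_1\|^2\ge\frac16\|g_1\|^2$. Since $\mathbb E\|\tilde g_k-g_1\|^2\le C(J+\varsigma^2)$, Young's inequality gives
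$$\mathbb E\big[\mathcal Q-\tfrac12\|m_K\|^2+\mathcal N\big]\ge\tfrac1{12}\|g_1\|^2-C(J+\varsigma^2).$$
Also $M+P\le C(\|g_1\|^2+J+\varsigma^2)$. For small $hL$, (13) follows with $Y=cZ$.

**Case $K=2$.** Here $\mathcal Q-\frac12\|m_2\|^2=-\frac12\|\tilde g_2-\tilde g_1\|^2$ and $\mathbb E\mathcal N\ge0$. For small $hL$, (13) holds with $Y=J/(4L)$. The second claim follows from $Z\le Ch(\mathbb E\|g_2\|^2+J+\varsigma^2)$ and $\|g_2\|^2\le2L\mathcal E^+$. $\square$

**Lemma D.2.** *Let $W=\langle d,y-\theta^*\rangle$ and $\Xi=H\|d\|^2+Z+h\varsigma^2$. Then*
$$\mathbb EW^+\ge\kappa W+c\,\mathbb E\mathcal E^+-C\Xi.$$

*Proof.* Summation by parts gives
$$W^+=\kappa W+\langle w,x_K-y\rangle-h\sum_{j<K}\lambda^{K-j}\langle m_j,w+m_j\rangle+\sum_k\gamma\lambda^{K-k}\langle\tilde g_k,x_k-\theta^*\rangle.$$
Since $x_K-y=-hd-h\sum_{j<K}(w+m_j)$, the second and third terms have expectation at least $-C\Xi$. By convexity, the last term has expectation at least $\sum_k\gamma\lambda^{K-k}\mathbb E(f_k-f^*)$.

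Next use convexity, the identity $\tilde g_j=m_{j-1}+(m_j-m_{j-1})/\gamma$, and (12):
$$\mathbb E(f_k-f_K)\ge h\sum_{j>k}\mathbb E\langle\tilde g_j,w+m_{j-1}\rangle\ge\frac h{2\gamma}\mathbb E\big(\|d^+\|^2-\|w+m_k\|^2\big)-C\Xi.$$
Each weight $\gamma\lambda^{K-k}$ is at most $\gamma$, and their sum lies in $[1-e^{-1/8},1]$. Summing with these weights proves the lemma, because $h/\gamma\ge cH$ and $h\sum_k\mathbb E\|w+m_k\|^2\le C\Xi$. $\square$

*Proof of Theorem 2.* Let $V=\mathcal E-\epsilon_0\delta W$. Here $\epsilon_0\le1$ is chosen so that $C\epsilon_0\le1/4$ for the constant of Lemma D.2. The two lemmas give
$$\mathbb EV^++c\delta\,\mathbb E\mathcal E^+\le V+\delta^2|W|+2\delta Z-Y+Ch\varsigma^2.$$
For small $\delta$ and $hL$, the bound on $Z$ in Lemma D.1 lets us drop $2\delta Z-Y$, after adjusting $c$ and $C$.

Strong convexity gives $|W|\le\mathcal E/\sqrt{\mu H}$. By (11), $\delta|W|\le\sqrt{c_0}\,\mathcal E$. For small $c_0$ we therefore have $\mathcal E/2\le V\le2\mathcal E$ and
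$$\mathbb EV^+\le(1-c\delta)V+Ch\varsigma^2.$$
Iterate this, using $h/\delta=\eta$ and the initial energy $f(\theta_0)-f^*$. Finally, smoothness gives
$$f(y-hd)-f^*\le2(f(y)-f^*)+Lh^2\|d\|^2\le2\mathcal E.$$
Since $\theta_t=y-hd$ and $\delta=c_0\eta\mu K$, this proves (5). $\square$

## E PROOFS FOR THE LIMITS OF INNER MOMENTUM

Put $\gamma=1-\lambda$. The constant $C_0$ is fixed in the proof of part (b).

*Proof of Theorem 3(a).* Let $\Gamma=\alpha K\min\{K,1/\gamma\}\le C_0K/L$. Summing the increments in (8) gives
$$\max_{k\le K+1}|\zeta_k|\le\Gamma\Big(1+\mu\max_{k\le K+1}|\zeta_k|\Big).$$
For $Q\ge CK$, it follows that $|\zeta_k|\le2\Gamma$. The reach is then at most $\tau=(2C_0+1)K/L$, and $\mu\tau\le1/4$. Apply Lemma C.1 and the estimate $1/R_T\ge(1-\sqrt{\mu\tau})^T$, whose proof uses only (3). $\square$

*Proof of Theorem 3(b).* We first write down a periodic orbit through a rest state. We then perturb a quadratic so that the inner loop follows it.

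Set $\omega=\sqrt{\alpha L}/1000$ and $n=N/\omega$, where $N\ge8$ is an absolute constant chosen below. The constants $C$ in this proof do not depend on $N$. By hypothesis, $\gamma/\omega^2$ and $1/(K\omega^2)$ are at most $10^6/C_0$. We choose $C_0$ after $N$, so we may assume that $\gamma n/\omega$ and $n/K$ are as small as needed.

**The orbit.** Let $\mathcal V=\frac{2\pi}K\mathbb Z\cap[\omega,100\omega]$. Define a diagonal matrix $\Lambda$, indexed by $\mathcal V$, by
$$\alpha\Lambda_{\nu\nu}=1+\lambda-2\sqrt\lambda\cos\nu.$$
Its entries lie in $[L/(2\cdot10^6),\,L/50]$. Write $\sqrt\lambda=e^{-\zeta}$, so that $\gamma/2\le\zeta\le\gamma$. Put
$$Y(s)=|\mathcal V|^{-1/2}\big(\cos(\nu s-\varphi_\nu)\big)_{\nu\in\mathcal V},\qquad \varphi_\nu=\arctan\frac{\tanh(\zeta/2)}{\tan(\nu/2)}\le\frac\gamma\omega.$$
These phases give $e^{\zeta/2}Y(-\frac12)=e^{-\zeta/2}Y(\frac12)$.

Call $s$ *active* if its distance from $\frac K2\mathbb Z$ is at least $n$. Choose smooth, odd, $K$-periodic functions $\chi_1,\chi_2$ such that:

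- $\chi_i(s)=s-s_0$ within distance $2n$ of each $s_0\in\frac K2\mathbb Z$;
- $|\chi_i|\le3n$, $|\chi_i'|\le C$ and $|\chi_i''|\le C/n$;
- $\max_i|\chi_i(s)|\ge n$ for active $s$.

To construct them on $[0,K/2]$, let $\chi_i$ level off at $3n$ by $s=4n$. Let it fall to $-3n$ on $[(3+i)n,(4+i)n]$. It stays there until $K/2-4n$, and then rises to join $s-K/2$. The two falls do not overlap, which gives the third property.

Define
$$X(s)=\big(e^{-\zeta\chi_1(s)}Y(s),\ e^{-\zeta\chi_2(s)}Y(s)\big),\qquad x_k=X(k-\tfrac12).$$
Then $x_0=x_1=x_K=x_{K+1}$.

**The required gradients.** Let $\Lambda$ act on both blocks. The orbit satisfies (1) with $u=0$ if, at every half-integer $s$, the gradient at $X(s)$ is $\Lambda X(s)+E(s)$, where
$$-\alpha E(s)=X(s+1)-(1+\lambda-\alpha\Lambda)X(s)+\lambda X(s-1).$$
Block $i$ of the right side equals
$$\pi_i(s)Y(s+1)-\sqrt\lambda\,\pi_i(s-1)Y(s-1),\qquad \pi_i(s)=e^{-\zeta\chi_i(s+1)}-\sqrt\lambda\,e^{-\zeta\chi_i(s)}.$$
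It vanishes unless $s$ is active. We also have
$$|\pi_i|\le C\gamma,\qquad |\pi_i'|\le C(\gamma/n+\gamma^2),\qquad \|Y\|\le1,\qquad \|Y'\|\le100\omega.$$
Therefore

$$\|E(s)\|\le C\gamma\omega/\alpha.\tag{15}$$

**Separation.** We claim that for half-integers $s\not\equiv s'\pmod K$ with $s$ active,

$$\|X(s)-X(s')\|\ge\gamma n/4.\tag{16}$$

Let $Y_0$ be $Y$ with all phases set to zero, so that $\|Y-Y_0\|\le\gamma n/N$. For an integer $j$, let $[j]$ be its distance from $K\mathbb Z$. Note that $[2s]\ge2n$.

By a geometric sum, the mean of $\cos\nu j$ over $\mathcal V$ is at most $1/(30\omega[j])$ in absolute value. Over $\mathcal V'=\mathcal V\cap[\omega,2\omega]$, the bound is $4/(\omega[j])$. Also $|\mathcal V'|\ge|\mathcal V|/128$.

Suppose first that $s'\equiv-s$. Then $Y_0(s')=Y_0(s)$, and $\|Y_0(s)\|\ge1/2$ by the bound with $j=2s$. A block with $|\chi_i(s)|\ge n$ gives distance at least $\sinh(\zeta n)-C\gamma n/N$. This proves (16) for large $N$.

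Otherwise, the integers $s\pm s'$ are both nonzero modulo $K$, and they sum to $2s$. Name them $j,j'$ so that $[j]\ge n$. Then
$$\|Y_0(s)-Y_0(s')\|^2=\operatorname*{mean}_{\nu\in\mathcal V}\,(1-\cos\nu j)(1-\cos\nu j').$$

- If $[j']>1/\omega$, expand the product into cosines. The bounds for $j$, $j'$ and $j+j'$ show that the mean is at least $1/3$.
- If $[j']\le1/\omega$, then on $\mathcal V'$ the second factor is at least $\omega^2/3$, and the first has mean at least $1/2$.

In both cases $\|Y_0(s)-Y_0(s')\|\ge\omega/30$. Since $\|X-(Y_0,Y_0)\|\le C\gamma n$ and $\gamma n/\omega$ is small, (16) follows.

**The function.** Fix a smooth function $\Phi$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. With $\varrho=\gamma n/10$, define
$$f(x)=\tfrac12\langle x,\Lambda x\rangle+\sum_{k=1}^K\big\langle E(k-\tfrac12),x-x_k\big\rangle\,\Phi\big(\|x-x_k\|^2/\varrho^2\big).$$
By (16), the nonzero summands have disjoint supports, each containing only its own orbit point. So $f$ has the required gradients.

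By (15), each summand has Hessian norm at most $C\|E\|/\varrho\le CL/N$, independently of the dimension. For large $N$, the Hessian of $f$ therefore has spectrum in $[L/(4\cdot10^6),L]$. This interval lies in $[\mu,L]$ once $Q\ge4\cdot10^6$. Finally, $\nabla f(x_1)=\Lambda x_1\ne0$, so $\theta_0=x_1$ is not the minimizer. $\square$

*Proof of Corollary 3.* Case (a) of Theorem 3 gives the first bound directly. In case (b), SGD-CM ends its first epoch with $\theta_1=\theta_0$ and $m_K=0$. Then $v_1=0$, and every later epoch repeats the first.

If $\alpha L>4$, take $f(x)=Lx^2/2$ and write $\Delta_k=x_k-x_{k-1}$. Then
$$x_{k+1}=(1-\alpha L)x_k+\lambda\Delta_k+(1-\lambda)\Delta_1.$$
If $|\Delta_1|,|\Delta_k|\le2|x_k|$, it follows that $|x_{k+1}|\ge|x_k|$ and $|\Delta_{k+1}|\le2|x_{k+1}|$. Initially $\Delta_1=0$, and each later epoch starts with $\Delta_1$ equal to $\kappa$ times the previous $\Delta_{K+1}$. By induction, the error never decreases.

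For $\kappa=0$, only case (a) remains. On $f(x)=\mu x^2/2$ with $x_0=x_1=1$, the numbers $(1-x_k)/\mu$ satisfy (8) with $\beta_k=1$. Each epoch therefore multiplies the error by at least $1-2\mu\Gamma\ge e^{-CK/Q}$.

The matching upper bound is Theorem 2 with $\sigma=0$ and $\eta=c_0/\sqrt{K\mu L}$. $\square$
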